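# Two-Phase Learning in Hebbian/Anti-Hebbian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Hebbian/anti-Hebbian network, the feedforward and lateral weights are moving averages of activity statistics, and a parameter $\tau$ sets the ratio of their rates. Lipshutz and Lipshutz (2026) conjectured that the linear network learns in two phases for every $\tau\le 1/2$. First the lateral weights rapidly become a function of the feedforward weights. Then the feedforward weights follow a gradient flow. The invariant manifold behind this picture was known only at $\tau=1/2$ and in the limit $\tau\to0$. We construct it for every $\tau\le1/2$ and for all neurons given by a convex penalty, including rectifying, thresholding and saturating neurons. It attracts every solution at an exponential rate, with constants that do not depend on the dimension, the data or the nonlinearity. For $\tau<1/2$, the motion on the manifold is the gradient flow of the conjectured potential in a metric induced by the manifold. The threshold $1/2$ is sharp. We also show that the metric cannot be taken to be Euclidean and that the conjectured formula for the Lyapunov function is false. We give a formula that works.

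## 1. Introduction

Hebbian/anti-Hebbian networks learn representations from a data stream by local rules: each synapse uses only the activities of the two neurons it connects. The networks derived from similarity matching perform principal subspace projection, nonnegative matrix factorization and sparse coding (Pehlevan et al., 2015; Pehlevan and Chklovskii, 2014; Hu et al., 2014). Their dynamics are hard to describe because the two sets of weights oppose each other. The feedforward weights $W$ descend a function $f$, while the lateral weights $M$ ascend it.

The usual remedy is to make $M$ infinitely fast, which is the limit $\tau\to0$. Then $M$ is a function of $W$, and $W$ minimizes a potential. The networks are run at comparable rates, however. Lipshutz and Lipshutz (2026, Section 7) conjectured that such a reduction exists for every $\tau\le1/2$. They expected a perturbation argument to work near $\tau=1/2$ and identified the rest of the interval as the main difficulty.

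We settle this question without a perturbation argument. The statistics averaged by the network come from the gradient of one convex function of $(W,M)$. Consequently, when two solutions are compared in a suitable indefinite quadratic form, the whole nonlinear term has a favorable sign. Only the two forgetting rates remain, and the manifold exists as soon as $M$ forgets at least as fast as $W$.

**Contributions.**

- For $\tau\le1/2$ we construct a globally attracting invariant manifold $M=\Phi(W)$ and a Lyapunov function that is convex in $M$ (Theorem 4). The result covers linear and nonlinear neurons.
- For $\tau<1/2$ we show that the reduced dynamics are a Riemannian gradient flow of $f(W,\Phi(W))$, and we relate this potential to the similarity matching cost (Theorems 6 and 7). We also treat solutions that start off the manifold and the online algorithm (Theorems 8 and 9).
- For linear neurons we confirm the conjectured limit as $\tau\to0$, disprove the conjectured form of the Lyapunov function, and construct periodic solutions for every $\tau>1/2$ (Theorems 10–12).

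Section 2 discusses earlier work, and Section 3 states the model and the conjecture. Section 4 contains the general results and Section 5 those for linear neurons. All proofs are in the appendix.

## 2. Literature Review

Networks with Hebbian feedforward and anti-Hebbian lateral connections were first proposed heuristically, for example by Földiák (1990). Pehlevan et al. (2015) derive a linear network from similarity matching. Pehlevan et al. (2018) write it as gradient descent-ascent and determine the linear stability of its equilibria. Obeid et al. (2019) extend the derivation to general monotone activation functions.

The closest work is Lipshutz and Lipshutz (2026). For linear neurons and $\tau=1/2$, they show that $WW^\top-M^2$ decays exponentially, which gives the manifold $M=(WW^\top)^{1/2}$. This identity does not extend to other values of $\tau$. Centorrino et al. (2025) analyze the linear network with fully separated time scales.

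Gradient descent-ascent with a finite ratio of rates is studied by Lin et al. (2020) and Fiez and Ratliff (2021). Their ratios depend on smoothness constants or Hessians. Singular perturbation theory (Fenichel, 1979) gives slow manifolds on compact sets for sufficiently small $\tau$. The spectral gap conditions for inertial manifolds (Foias et al., 1988) require the gap to dominate the Lipschitz constant of the nonlinearity. Here that constant is infinite even for linear neurons, and the gap closes as $\tau\to1/2$.

Several of our tools are classical. Constructing invariant graphs from a quadratic cone condition, and tracking solutions with it, follows Smith (1986) and Mallet-Paret and Sell (1988). Our Lyapunov function is a version of the function that Fitzpatrick (1988) associates with a monotone set. Gradient systems in indefinite metrics go back to Brayton and Moser (1964), and Seung et al. (1997) apply a related viewpoint to excitatory-inhibitory activity. The new observation is that synaptic learning satisfies a global cone condition, whatever the size of the nonlinearity.

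## 3. Model and Algorithm

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean and Frobenius norms and inner products. The network has $n$ inputs and $k$ neurons. Its state is $z=(W,M)$, where $W\in\mathbb R^{k\times n}$ and $M$ is a symmetric $k\times k$ matrix. Its response to an input $x$ is

$$y_z(x)=\arg\min_{y\in\mathbb R^k}\ \{y^\top My-2y^\top Wx+h(y)\}. \tag{1}$$

The choice $h=0$ gives linear neurons, $y=M^{-1}Wx$. The indicator of the nonnegative orthant gives rectifying neurons, an $\ell_1$ penalty gives soft thresholding, and a penalty with bounded domain gives saturating neurons.

The input is random, with $A=\mathbb E\,xx^\top$. For a square-integrable encoder $y(\cdot)$, let $Y_y=\mathbb E\,yx^\top$ and $C_y=\mathbb E\,yy^\top$. With $x'$ an independent copy of $x$, the similarity matching cost is

$$J(y)=\tfrac12\mathbb E\big(x^\top x'-y(x)^\top y(x')\big)^2-\tfrac12|A|^2+\mathbb E\,h(y)=\mathbb E\,h(y)-|Y_y|^2+\tfrac12|C_y|^2 .$$

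The associated min-max objective is

$$f(z)=\min_{y(\cdot)}\ \Big\{J(y)+|W-Y_y|^2-\tfrac12|M-C_y|^2\Big\}. \tag{2}$$

Expanding the squares shows that the minimum is attained at $y_z$. We write $Y=Y(z)$ and $C=C(z)$ for the statistics of $y_z$. For $h=0$, formula (2) becomes $f=\operatorname{Tr}(-M^{-1}WAW^\top+WW^\top-\tfrac12M^2)$, the function used by Lipshutz and Lipshutz (2026).

### 3.1 Algorithm

Set $\kappa=1/(2\tau)$, so that $\tau\le1/2$ means $\kappa\ge1$.

> **Algorithm 1: Online Hebbian/anti-Hebbian learning**
>
> 1. Choose $z_0=(W_0,M_0)$ and a stepsize $\eta$.
> 2. For $j=0,1,2,\dots$:
>    - draw an independent input $x_j$ and compute $y_j=y_{z_j}(x_j)$;
>    - set $W_{j+1}=(1-\eta)W_j+\eta\,y_jx_j^\top$;
>    - set $M_{j+1}=(1-\kappa\eta)M_j+\kappa\eta\,y_jy_j^\top$.

The mean dynamics of Algorithm 1 are

$$\dot W=Y-W=-\tfrac12\nabla_Wf,\qquad \dot M=\kappa(C-M)=\kappa\nabla_Mf. \tag{3}$$

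Our time variable is twice that of Lipshutz and Lipshutz (2026). Their two-phase conjecture concerns $h=0$. It asserts that for each $\tau\le1/2$ there is a map $\Phi$, with positive semidefinite values, such that the following hold.

- **(C1)** The graph $M=\Phi(W)$ is invariant and attracts solutions rapidly, as measured by a convex Lyapunov function.
- **(C2)** The slower motion on the graph is the gradient flow of $V(W)=f(W,\Phi(W))$.
- **(C3)** $\Phi(W)\to(WAW^\top)^{1/3}$ as $\tau\to0$.
- **(C4)** The Lyapunov function is $|\Phi(W)^p-M^p|^2$ for some $p>0$ depending on $\tau$.

We read convexity in (C1) as convexity in $M$. Joint convexity would force the graph to be a convex set, which it is not even at $\tau=1/2$. The same authors also predict which equilibria are reached from almost every initial state. We do not address that prediction.

## 4. General Case

### 4.1 Assumptions

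**Assumption 1 (finite input energy).** $\mathbb E|x|^2<\infty$.

**Assumption 2 (convex penalty).** The function $h:\mathbb R^k\to[0,\infty]$ is lower semicontinuous, $h(0)=0$, and $h(y)-\mu|y|^2$ is convex for some $\mu\ge0$.

These two assumptions are in force throughout. The value $\mu=0$ is allowed, and $h$ need not be smooth. The state space is $\mathcal D=\{(W,M):M+\mu I\succ0\}$.

**Assumption 3 (bounded activities).** We have $\mu>0$, the domain of $h$ is bounded, and $x$ is bounded.

Assumption 3 is used only in Theorem 9.

### 4.2 Convergence Analysis

Our main result describes the first phase.

**Theorem 4.** *Let $\kappa\ge1$. There is a map $\Phi$ from $\mathbb R^{k\times n}$ to the positive semidefinite matrices with*

$$|\Phi(W)|\le\sqrt\kappa\,|W|,\qquad |\Phi(W)-\Phi(\tilde W)|\le\sqrt{2\kappa}\,|W-\tilde W|, \tag{4}$$

*for which the function*

$$L(W,M)=\sup_{\tilde W}\ \big\{|M-\Phi(\tilde W)|^2-2\kappa|W-\tilde W|^2\big\} \tag{5}$$

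*is finite, continuous, convex in $M$, and zero exactly on the graph of $\Phi$. Every solution of (3) in $\mathcal D$ satisfies*

$$|M(t)-\Phi(W(t))|^2\le L(z(t))\le e^{-2\kappa t}L(z(0))\le 2e^{-2\kappa t}\big(|M(0)|+\sqrt\kappa\,|W(0)|\big)^2. \tag{6}$$

*If $\kappa>1$, then $\Phi$ is the only map for which there are $K<\infty$ and $\rho>1$ with $|M(t)-\Phi(W(t))|\le K(1+|z(0)|)e^{-\rho t}$ along all solutions.*

This proves (C1), with no exceptional initial states. The rate in (6) is optimal, because $W\equiv0$, $M(t)=e^{-\kappa t}M(0)$ is a solution.

We write $d(z)=|M-\Phi(W)|$. The graph lies in $\mathcal D$ over the open set

$$\mathcal U=\{W:\Phi(W)+\mu I\succ0\},$$

which is the whole space when $\mu>0$. By (6), every equilibrium lies on the graph. Over $\mathcal U$, the dynamics on the graph reduce to

$$\dot W=Y(W,\Phi(W))-W. \tag{7}$$

The second phase rests on a strict version of (4).

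**Lemma 5.** *Let $\kappa>1$. For every compact $\mathcal K\subset\mathcal U$ there is $\theta<1$ such that $\Phi$ is $\theta\sqrt{2\kappa}$-Lipschitz on $\mathcal K$.*

By Rademacher's theorem, $\Phi$ is differentiable almost everywhere. At each such point define

$$g_W(H,H')=2\langle H,H'\rangle-\kappa^{-1}\big\langle D\Phi(W)[H],\,D\Phi(W)[H']\big\rangle .$$

**Theorem 6.** *Let $\kappa>1$ and $V(W)=f(W,\Phi(W))$. On every compact subset of $\mathcal U$ there is $c>0$ such that the following hold.*

*(a) Wherever $\Phi$ is differentiable, $c|H|^2\le g_W(H,H)\le2|H|^2$, and (7) is the gradient flow of $V$ in the metric $g$:*

$$g_W(\dot W,H)=-DV(W)[H]\quad\text{for all }H.$$

*(b) Along every solution of (7), $\frac{d}{dt}V(W(t))\le-c|\dot W(t)|^2$ whenever $W(t)$ is in this subset.*

This proves (C2) in the metric $g$. The next result says what the network minimizes. For $c>0$, define the quadratic envelope of the similarity matching cost by

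$$J_c(W)=\inf_{y(\cdot)}\ \{J(y)+c\,|W-Y_y|^2\}.$$

**Theorem 7.** *Let $\kappa>1$. On $\mathcal U$,*

$$J_{1-2\tau}\le V\le J_1 .$$

*Every local minimizer of $V$ is an equilibrium of (7). An equilibrium is a local minimizer of $V$ if and only if it is a local minimizer of $J_1$.*

Thus $V$ depends on $\tau$, but its local minimizers do not. We now show that (7) also describes solutions that start off the graph, and that the two phases have different speeds.

**Theorem 8.** *Let $\kappa>1$.*

*(a) If a solution $z(t)$ stays in a compact subset of $\mathcal D$, then there is a solution $\tilde z(t)$ on the graph, defined for all large $t$, with $|z(t)-\tilde z(t)|=O(e^{-\kappa t})$.*

*(b) Any two distinct solutions on the graph satisfy $|W(t)-\tilde W(t)|\ge ce^{-t}$ for some $c>0$ and all $t\ge0$.*

The online algorithm has the same first phase, down to the level of its noise.

**Theorem 9.** *Let $\kappa>1$, $0<\rho<\kappa$ and $M_0\succeq0$, and let Assumption 3 hold. There is a constant $K$, independent of $j$ and of $\eta\in(0,1/\kappa]$, such that Algorithm 1 satisfies*

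$$\big(\mathbb E\,|M_j-\Phi(W_j)|^2\big)^{1/2}\le K\big(e^{-\rho\eta j}+\sqrt\eta\big).$$

## 5. Linear Case

In this section $h=0$ and $A\succ0$. We first identify a large part of $\mathcal U$ and prove (C3).

**Theorem 10.** *Let $\kappa\ge1$ and let $W$ have rank $k$. Then $\Phi(W)\succ0$, and $\Phi(W)=(WAW^\top)^{1/3}+O(\sqrt\tau)$ as $\tau\to0$.*

Call a continuous map $\Psi$ with positive semidefinite values *attracting* if $M(t)-\Psi(W(t))\to0$ uniformly over compact sets of initial states. Our $\Phi$ is attracting, and so is $(WW^\top)^{1/2}$ when $\tau=1/2$. The next result disproves (C4) for every attracting graph. It also shows that the metric in Theorem 6 is needed.

**Theorem 11.** *Let $\kappa>1$, $k=2$ and $A=\operatorname{diag}(1,1,\tfrac12)$.*

*(a) For every attracting $\Psi$ and every $p>0$, there is a nonempty open set of initial states from which $|\Psi(W)^p-M^p|^2$ rises above its initial value.*

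*(b) There is no constant $c>0$ such that (7) reads $\dot W=-c\nabla V(W)$ almost everywhere on $\mathcal U$.*

A metric is also needed at $\tau=1/2$. For $k=1$, the reduced field on $M=|w|$ is $Aw/|w|-w$, and its Jacobian is symmetric only at eigenvectors of $A$.

Finally, the threshold is sharp. Pehlevan et al. (2018) show that the principal subspace can lose linear stability when $\tau>1/2$. The gradient structure fails there too.

**Theorem 12.** *For every $\tau>1/2$ there is $A\succ0$, with $k=2$ and $n=3$, for which (3) has a periodic solution with $\dot W\ne0$. Every attracting graph contains this solution, so no attracting graph carries a gradient flow.*

**Future Directions.** We have shown only that $\Phi$ is Lipschitz, so $g$ is defined almost everywhere. We do not know whether $\Phi$ is smooth at all full-rank matrices in the linear case. Another open question is whether Theorem 9 holds for unbounded neurons.

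## Appendix A: Proofs

For two states or solutions $z$ and $\tilde z$, the symbol $\Delta$ denotes a difference, as in $\Delta W=W-\tilde W$.

### Preliminary Results

**Proposition 13.** *The maps $Y$ and $C$ are locally Lipschitz on $\mathcal D$, and*

$$2\langle\Delta W,\Delta Y\rangle\ge\langle\Delta M,\Delta C\rangle, \tag{8}$$

$$\langle W,Y\rangle\ge\langle M+\mu I,C\rangle\ge0. \tag{9}$$

*The function $f$ is $C^1$, with the gradients given in (3). Solutions of (3) exist in $\mathcal D$ for all $t\ge0$ and satisfy $M(t)\succeq e^{-\kappa t}M(0)$.*

*Proof.* Problem (1) is strongly convex, and its solution satisfies $2(Wx-My)\in\partial h(y)$. Since $\partial h$ is $2\mu$-strongly monotone,

$$\Delta y^\top(\Delta W x-My+\tilde M\tilde y)\ge\mu|\Delta y|^2 .$$

We have $My-\tilde M\tilde y=M\Delta y+\Delta M\tilde y=\tilde M\Delta y+\Delta My$. Therefore

$$\Delta y^\top(M+\mu I)\Delta y\le\Delta y^\top(\Delta Wx-\Delta M\tilde y),\qquad
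\Delta y^\top(\tilde M+\mu I)\Delta y\le\Delta y^\top(\Delta Wx-\Delta My). \tag{10}$$

Both left sides are nonnegative. Add the two inequalities, use $\Delta y^\top\Delta M(y+\tilde y)=\langle\Delta M,yy^\top-\tilde y\tilde y^\top\rangle$, and take expectations. This gives (8).

For $\tilde z=(0,M)$ we have $\tilde y=0$, because $0\in\partial h(0)$. Then (10) reads $y^\top(M+\mu I)y\le y^\top Wx$. This gives (9) and

$$|y|\le|W||x|/\lambda_{\min}(M+\mu I). \tag{11}$$

By (10) and (11), $|\Delta y|\le K|x||\Delta z|$ on compact subsets of $\mathcal D$. Assumption 1 then shows that $Y$ and $C$ are locally Lipschitz.

The function $f-|W|^2+\tfrac12|M|^2$ is a minimum of affine functions and has the continuous supergradient $(-2Y,C)$. Hence it is $C^1$ with this gradient.

Since $C\succeq0$, we have $M(t)\succeq e^{-\kappa t}M(0)$, and so $M(t)+\mu I\succeq e^{-\kappa t}(M(0)+\mu I)$. On a bounded time interval, (11) now gives $|Y|\le K|W|$ and $|C|\le K|W|^2$. Thus solutions neither blow up nor leave $\mathcal D$. $\square$

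**Proposition 14.** *Let $\kappa\ge1$. For two solutions, the quantity $q=|\Delta M|^2-2\kappa|\Delta W|^2$ satisfies*

$$\dot q\le-2\kappa q-4\kappa(\kappa-1)|\Delta W|^2, \tag{12}$$

$$\dot q\le-2q. \tag{13}$$

*Every solution satisfies*

$$|W(t)|\ge e^{-t}|W(0)|,\qquad |M(t)|^2\le\kappa|W(t)|^2+e^{-2\kappa t}|M(0)|^2. \tag{14}$$

*Proof.* By (3) and (8),

$$\dot q=2\kappa\big(\langle\Delta M,\Delta C\rangle-2\langle\Delta W,\Delta Y\rangle\big)-2\kappa|\Delta M|^2+4\kappa|\Delta W|^2\le-2\kappa|\Delta M|^2+4\kappa|\Delta W|^2 .$$

The last expression equals the right side of (12). It also equals $-2q-2(\kappa-1)|\Delta M|^2$, which gives (13).

By (9), we have $\frac{d}{dt}|W|^2\ge-2|W|^2$ and

$$\tfrac{d}{dt}\big(|M|^2-\kappa|W|^2\big)\le-2\kappa|M|^2+2\kappa|W|^2\le-2\kappa\big(|M|^2-\kappa|W|^2\big).$$

Integrating gives (14). $\square$

### Proof of Theorem 4

Let $\mathcal S_t$ be the flow of (3), and let $\Gamma_t$ be the image of the slice $\{M=I\}$ under $\mathcal S_t$.

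**Lemma 15.** *For $\kappa\ge1$, the set $\Gamma_t$ is the graph of a $\sqrt{2\kappa}$-Lipschitz map $\Phi_t$ defined on all of $\mathbb R^{k\times n}$. Its values are positive definite, and $|\Phi_t(W)|^2\le\kappa|W|^2+ke^{-2\kappa t}$.*

*Proof.* For two solutions that start on the slice, (13) gives

$$|\Delta M(t)|^2-2\kappa|\Delta W(t)|^2\le-2\kappa e^{-2t}|\Delta W(0)|^2 .$$

Hence $|\Delta M(t)|\le\sqrt{2\kappa}\,|\Delta W(t)|$ and $|\Delta W(t)|\ge e^{-t}|\Delta W(0)|$. The continuous map $W(0)\mapsto W(t)$ is therefore injective and has a closed image. By invariance of domain the image is also open, so the map is onto. The remaining claims follow from Proposition 13 and (14). $\square$

*Step 1: Lyapunov functions for the moving graphs.* Define $L_t$ by (5), with $\Phi_t$ in place of $\Phi$. Taking $\tilde W=W$ gives $L_t(z)\ge|M-\Phi_t(W)|^2$, with equality for $t=0$. Every point of $\Gamma_{t+s}$ is the image under $\mathcal S_s$ of a point of $\Gamma_t$. So (12) gives

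$$L_{t+s}(\mathcal S_sz)\le e^{-2\kappa s}L_t(z). \tag{15}$$

Put $v=\sqrt\kappa\,|W-\tilde W|$ and $a=|M|+\sqrt\kappa\,|W|+\sqrt k\,e^{-\kappa t}$. By Lemma 15, the expression under the supremum is at most $(a+v)^2-2v^2$. This is at most $2a^2$, and it is negative when $v>3a$. Thus $L_t\le2a^2$, and for bounded $z$ the supremum may be restricted to a fixed ball.

*Step 2: convergence of the graphs for $\kappa>1$.* Fix $W$ and write $(W,\Phi_{t+s}(W))=\mathcal S_tz'$, where $z'=(W',\Phi_s(W'))$. By (14), $|W'|\le e^t|W|$. By (15),

$$|\Phi_{t+s}(W)-\Phi_t(W)|\le L_t(\mathcal S_tz')^{1/2}\le e^{-\kappa t}|\Phi_s(W')-I|\le e^{-\kappa t}\big(2\sqrt k+\sqrt\kappa\,e^t|W|\big).$$

Hence $\Phi_t$ converges locally uniformly to a map $\Phi$. It has positive semidefinite values and satisfies (4).

By Step 1, $L_t\to L$ locally uniformly, and $L$ is continuous. Letting $t\to\infty$ in (15) and in the two bounds on $L_t$ gives (6). The function $L$ is a supremum of functions convex in $M$. It vanishes on the graph by (4), and it is positive elsewhere because $L\ge d^2$.

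*Step 3: the case $\kappa=1$.* By (4) and the Arzelà–Ascoli theorem, the maps from Step 2 converge locally uniformly along some sequence $\kappa\downarrow1$. The ball in Step 1 can be chosen uniformly in $\kappa\in[1,2]$, so the functions $L$ also converge locally uniformly. Solutions depend continuously on $\kappa$. Thus (4) and (6) pass to the limit, and the other properties of $L$ follow as before.

*Step 4: uniqueness.* Let $\Psi$ satisfy the stated bound with $\rho>1$. Fix $W$ and $t$, and take the solution that starts on the slice and has $W(t)=W$. By (14),

$$|\Phi_t(W)-\Psi(W)|\le K\big(1+\sqrt k+e^t|W|\big)e^{-\rho t}.$$

Letting $t\to\infty$ gives $\Psi(W)=\Phi(W)$. $\square$

### Consequences of Theorem 4

By (6), a solution of (3) that starts on the graph stays on it, and its first component solves (7). The field in (7) is locally Lipschitz on $\mathcal U$. By uniqueness, every solution of (7) therefore lifts to a solution of (3) on the graph. This includes solutions obtained by running (7) backward. Differentiating along a solution and using (4) gives

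$$|\dot M|\le\sqrt{2\kappa}\,|\dot W|,\quad\text{that is,}\quad \tfrac12|C-M|^2\le\kappa^{-1}|Y-W|^2\quad\text{on the graph.} \tag{16}$$

**Proof of Lemma 5.** Choose a compact neighborhood $\mathcal K'\subset\mathcal U$ of $\mathcal K$. On $\mathcal K'$ the field in (7) is bounded and $\Lambda$-Lipschitz for some $\Lambda$. Choose $\varepsilon>0$ so that solutions of (7) starting in $\mathcal K$ stay in $\mathcal K'$ during $[-\varepsilon,0]$.

Two such solutions satisfy $|\Delta W(s)|\ge e^{\Lambda s}|\Delta W(0)|$ on this interval. Also $q(-\varepsilon)\le0$ by (4). Integrating (12) gives

$$q(0)\le-4\kappa(\kappa-1)\int_{-\varepsilon}^0e^{2(\kappa+\Lambda)s}\,ds\ \cdot|\Delta W(0)|^2 .$$

This is the claim. $\square$

**Proof of Theorem 6.** Apply Lemma 5 to a compact neighborhood of the given set, and put $c=2(1-\theta^2)$. The bounds on $g$ follow at once. At a point of differentiability, $\dot M=D\Phi(W)[\dot W]$. By (3),

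$$DV[H]=\langle\nabla_Wf,H\rangle+\langle\nabla_Mf,D\Phi[H]\rangle=-2\langle\dot W,H\rangle+\kappa^{-1}\langle D\Phi[\dot W],D\Phi[H]\rangle=-g_W(\dot W,H).$$

Along any solution of (7), $V(W(t))=f(z(t))$ is differentiable and $|\dot M|\le\theta\sqrt{2\kappa}\,|\dot W|$. Hence

$$\tfrac{d}{dt}V=-2|\dot W|^2+\kappa^{-1}|\dot M|^2\le-c|\dot W|^2. \tag{17}$$

This proves (b). $\square$

**Proof of Theorem 7.** Dropping the last term in (2) gives $V\le J_1$. For $z=(W,\Phi(W))$, formulas (2) and (16) give

$$V(W)\ge J(y_z)+(1-\kappa^{-1})|W-Y(z)|^2\ge J_{1-2\tau}(W). \tag{18}$$

By (17), a local minimizer of $V$ has $\dot W=0$, and then $\dot M=0$ by (16).

Let $z_*=(W_*,M_*)$ be an equilibrium. Then $J_1(W_*)\le J(y_{z_*})=V(W_*)\le J_1(W_*)$, so these values are equal. Since $V\le J_1$, local minimality for $V$ implies local minimality for $J_1$.

Conversely, (18) gives $V(W)\ge J(y_z)\ge J_1(Y(z))$, and $Y(z)\to W_*$ as $W\to W_*$. So local minimality for $J_1$ implies local minimality for $V$. $\square$

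**Proof of Theorem 8.** (a) Since $d(z(t))\to0$, there are $t_0$ and $r>0$ such that the closed $r$-neighborhood $\mathcal K$ of $\{W(t):t\ge t_0\}$ is a compact subset of $\mathcal U$. Take $\theta$ from Lemma 5 and set

$$b(t)=\frac{e^{-\kappa t}L(z(0))^{1/2}}{(1-\theta)\sqrt{2\kappa}} .$$

Increase $t_0$ so that $b(t_0)<r$. For $T>t_0$, run (7) backward from $\tilde W(T)=W(T)$, and compare its lift with $z$.

We have $q(T)\ge0$, and $e^{2\kappa t}q(t)$ is nonincreasing by (12). So $q(t)\ge0$ at earlier times. As long as $\tilde W(t)\in\mathcal K$,

$$\sqrt{2\kappa}\,|\Delta W|\le|\Delta M|\le d(z(t))+\theta\sqrt{2\kappa}\,|\Delta W| .$$

By (6), this gives $|\Delta W(t)|\le b(t)<r$. The backward solution therefore stays in $\mathcal K$ and exists on all of $[t_0,T]$.

Let $T\to\infty$ along a sequence for which $\tilde W(t_0)$ converges. By continuous dependence, the limiting solution satisfies $|\Delta W(t)|\le b(t)$ for all $t\ge t_0$. Finally, $|\Delta M|\le d(z(t))+\sqrt{2\kappa}\,b(t)$.

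(b) By Lemma 5, $q(0)<0$. By (13), $2\kappa|\Delta W(t)|^2\ge-q(t)\ge e^{-2t}|q(0)|$. $\square$

**Proof of Theorem 9.** Both Algorithm 1 and the flow average bounded statistics. So for large $R$, the compact set

$$\mathcal B=\{|W|\le R,\ |M|\le R,\ M\succeq0\}\subset\mathcal D$$

contains $z_0$ and is invariant under both. For $z\in\mathcal B$, the supremum in (5) may be restricted to a fixed ball containing $\{|W|\le R\}$. Lemma 5, applied to this ball, gives

$$L(z)\le\max_{v\ge0}\{(d(z)+\theta v)^2-v^2\}=d(z)^2/(1-\theta^2).$$

Hence $d(\mathcal S_tz)\le(1-\theta^2)^{-1/2}e^{-\kappa t}d(z)$. Choose $T>0$ so that this factor is at most $e^{-\rho t}$ for all $t\ge T$, and let $N=\lceil T/\eta\rceil$.

Let $G$ be the field in (3), which is bounded and Lipschitz on $\mathcal B$. For $i\le N$,

$$z_{j+i}-\mathcal S_{i\eta}z_j=\eta\sum_{l<i}\big(G(z_{j+l})-G(\mathcal S_{l\eta}z_j)\big)+\eta\sum_{l<i}\xi_{j+l}+O(i\eta^2),$$

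where the $\xi_j$ are bounded martingale differences. Since $i\eta\le T+1$, the last two terms have $L^2$ norm $O(\sqrt\eta)$. The discrete Gronwall inequality gives $\|z_{j+i}-\mathcal S_{i\eta}z_j\|_{L^2}=O(\sqrt\eta)$, uniformly in $j$. As $d$ is Lipschitz,

$$\|d(z_{j+i})\|_{L^2}\le(1-\theta^2)^{-1/2}e^{-\kappa i\eta}\|d(z_j)\|_{L^2}+O(\sqrt\eta).$$

For $i=N$, the coefficient is at most $e^{-\rho N\eta}\le e^{-\rho T}$. Iterate over full blocks, and apply the inequality once more to the remaining steps. $\square$

### Proof of Theorem 10

Here $Y=M^{-1}WA$ and $C=M^{-1}WAW^\top M^{-1}$. Let $\sigma>0$ be the smallest singular value of $W$. Start a solution at $(W,\Phi(W)+\varepsilon I)$. By (6) and the continuity of $L$, we have $d(z(t))\le\delta_\varepsilon$ for all $t$, where $\delta_\varepsilon\to0$ as $\varepsilon\to0$.

Let $\lambda(t)=\lambda_{\min}(M(t))$. For almost every $t$, $\dot\lambda=v^\top\dot Mv$ for a corresponding unit eigenvector $v$. While $|W(t)-W|\le\sigma/2$, this gives

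$$\tfrac{d}{dt}\lambda^3\ge3\kappa\big(\lambda_{\min}(A)\sigma^2/4-\lambda^3\big).$$

For $t\le1$ it follows that $\lambda(t)\ge ct^{1/3}$. Hence $|\dot W|=O(t^{-1/3})$ and $|W(t)-W|\le Kt^{2/3}$. The constants do not depend on $\varepsilon$, so these bounds hold on a fixed interval $(0,t_0]$. On that interval,

$$ct^{1/3}\le\lambda(t)\le\lambda_{\min}(\Phi(W))+\sqrt{2\kappa}\,Kt^{2/3}+\delta_\varepsilon .$$

Let $\varepsilon\to0$ and take $t$ small. This shows that $\Phi(W)\succ0$.

Now put $M=\Phi(W)$, $\tilde M=(WAW^\top)^{1/3}$ and $r=|C(W,M)-M|$. We have $C(W,\tilde M)=\tilde M$, so $r=|\Delta C-\Delta M|$. Inequality (8) with $\Delta W=0$ gives $|\Delta M|^2+|\Delta C|^2\le r^2$. Moreover,

$$|Y|^2\le\lambda_{\max}(A)\operatorname{Tr}C\le\lambda_{\max}(A)\sqrt k\,(|\tilde M|+r).$$

By (16), $r\le K\kappa^{-1/2}(1+\sqrt r)$ with $K$ independent of $\kappa$. Therefore $|\Delta M|\le r=O(\kappa^{-1/2})$. $\square$

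### Proof of Theorem 11

Let $\phi$ be the map of Theorem 4 for the scalar network with $k=n=1$ and $A=1$:

$$\dot w=w/m-w,\qquad\dot m=\kappa(w^2/m^2-m). \tag{19}$$

For $w\ge0$, put $s=\kappa w^2$ and $\chi(s)=s-\phi(w)^2$.

**Lemma 16.** *The function $\phi$ is smooth on $(0,1)$, and $\phi(1)=1$. As $s\to0$,*

$$\chi'(s)=(\kappa-1)s^{1/2}+O(s),\qquad\chi(s)=\tfrac23(\kappa-1)s^{3/2}+O(s^2).$$

*Proof.* The only equilibrium with $w>0$ is $(1,1)$, and it lies on the graph. For $0<w<1$, Theorem 10 gives $\phi>0$, and (16) gives $\dot w\ne0$. There the graph is locally an orbit, so $\phi$ is smooth.

Along the graph, (19) gives $\dot s=2s(1/\phi-1)$ and $\dot\chi=2(\kappa-1)s-2\kappa\chi$. Hence

$$\chi'(s)=\Big(\kappa-1-\frac{\kappa\chi}{s}\Big)\frac{\phi}{1-\phi}.$$

By (4), $0\le\chi\le s$ and $\phi\le s^{1/2}$. So $\chi'=O(s^{1/2})$ and $\chi=O(s^{3/2})$. Substituting this bound back into the equation proves the expansions. $\square$

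**Part (a).** Let $e_1$ be the first coordinate vector of $\mathbb R^3$. States with $W=\sqrt{s/\kappa}\;ue_1^\top$ and $|u|=1$ form an invariant set, on which

$$\dot s=2s(u^\top M^{-1}u-1),\qquad\dot u=M^{-1}u-(u^\top M^{-1}u)u,\qquad\dot M=sM^{-1}uu^\top M^{-1}-\kappa M. \tag{20}$$

We first identify $\Psi$ on this set. Start from $(w_0ue_1^\top,I)$ with $w_0\in[0,1]$. Then $u$ stays fixed, the components along $u$ follow (19), and the other eigenvalue of $M$ is $e^{-\kappa t}$. The values $w_0=0$ and $w_0=1$ remain constant, so at each time the values $w(t)$ cover $[0,1]$. These initial states form a compact set. Uniform attraction and Step 2 in the proof of Theorem 4 therefore give

$$\Psi(W)=(s-\chi(s))^{1/2}\,uu^\top\qquad\text{for }0<s<\kappa .$$

Put $a=p/2$ and $\gamma=(s-\chi)^a$. The function in question is

$$\ell=\gamma^2-2\gamma\,u^\top M^pu+\operatorname{Tr}M^{2p}.$$

We evaluate $\dot\ell$ at $M=\varepsilon B$, $s=\varepsilon^2\sigma$ and $u=(1,1)^\top/\sqrt2$, and let $\varepsilon\to0$. Write $b_j=u^\top B^ju$. By (20) and Lemma 16,

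$$\varepsilon^{1-2p}\dot\ell\ \to\ 4a\sigma^a(\sigma^a-b_p)b_{-1}-4\sigma^a(b_{p-1}-b_{-1}b_p)-2\sigma^{a+1}\beta+4a\sigma b_{2p-3}.$$

The four terms come from differentiating $\gamma$, $u$, $M^p$ and $\operatorname{Tr}M^{2p}$, respectively. Here $\beta$ is the derivative of $B\mapsto u^\top B^pu$ in the direction $B^{-1}uu^\top B^{-1}$, and it does not depend on $\sigma$. As $\sigma\to0$, the limit equals

$$4\sigma^a\big[(1-a)b_pb_{-1}-b_{p-1}\big]+4a\sigma b_{2p-3}+O(\sigma^{2a}+\sigma^{a+1}).$$

*Case $p>2$.* The second term dominates for small $\sigma$, and it is positive.

*Case $p<2$.* The first term dominates. For $B=\operatorname{diag}(1,\delta)$, the bracket equals

$$\tfrac14(1-a)(1+\delta^p)(1+\delta^{-1})-\tfrac12(1+\delta^{p-1}),$$

which is positive for small $\delta$.

*Case $p=2$.* The limit above vanishes, so we compute the next order. Take $\sigma=1$ and put $E=(s-\chi)uu^\top-M^2$, so that $\ell=|E|^2$. By (20),

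$$\tfrac{d}{dt}(suu^\top-M^2)=2\kappa M^2-2suu^\top .$$

By (20) and Lemma 16,

$$\varepsilon^{-2}\tfrac{d}{dt}(\chi uu^\top)\to\tfrac23(\kappa-1)\big(b_{-1}uu^\top+B^{-1}uu^\top+uu^\top B^{-1}\big).$$

Since $\varepsilon^{-2}E\to uu^\top-B^2$, we obtain

$$\tfrac12\varepsilon^{-4}\dot\ell\ \to\ 2\langle uu^\top-B^2,\ \kappa B^2-uu^\top\rangle+\tfrac23(\kappa-1)\big(b_{-1}(b_2-3)+2b_1\big).$$

Take $B=\operatorname{diag}(3,\delta)$. Then $b_2>9/2$, and $b_{-1}\to\infty$ as $\delta\to0$, while all other terms stay bounded. So the limit is positive for small $\delta$.

In every case there are an initial state and a time $t>0$ with $\ell(z(t))>\ell(z(0))$. By continuity of $\Psi$ and of the flow, this inequality holds on a neighborhood of that state in $\mathcal D$.

**Part (b).** Suppose that $\dot W=-c\nabla V$ almost everywhere. Then $\frac{d}{dt}V=-|\dot W|^2/c$ at these points, and (17) gives

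$$|\dot M|^2=\kappa(2-1/c)|\dot W|^2 .$$

Both sides are continuous on $\mathcal U$, so this identity holds everywhere on $\mathcal U$.

The states $W=w\,[\,I\ \ 0\,]$, $M=mI$ form an invariant set with dynamics (19). By the construction of $\Phi$, we have $\Phi(W)=\phi(w)I$ there. The identity above then makes $|\phi'|$ constant on $(0,1)$. Lemma 16 gives $\phi(w)/w\to\sqrt\kappa$ as $w\to0$, so $\phi(w)=\sqrt\kappa\,w$ on $[0,1]$. This contradicts $\phi(1)=1$. $\square$

### Proof of Theorem 12

Here $0<\kappa<1$. It suffices to construct the solution for $n=2$. One can then add a third uncorrelated input and a zero column to $W$.

Choose $m_1>m_2>0$ with $(m_1-m_2)^2=\kappa(m_1^2+m_2^2)$. For small $\omega\ne0$, put $c=\omega(m_1-m_2)/\kappa$ and

$$R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad M=\begin{pmatrix}m_1&0\\0&m_2\end{pmatrix},\qquad P=\begin{pmatrix}m_1&c\\c&m_2\end{pmatrix}.$$

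Then $\kappa(P-M)=\omega(RM-MR)$. Define

$$\Sigma=(I+\omega R)^{-1}PM=\frac{(I-\omega R)PM}{1+\omega^2}.$$

The off-diagonal entries of the numerator are $cm_2+\omega m_2^2$ and $cm_1-\omega m_1^2$. They are equal by the choice of $m_1$ and $m_2$, so $\Sigma$ is symmetric. For small $\omega$, both $\Sigma$ and $P$ are positive definite.

Set $W=\Sigma^{1/2}$ and $A=W^{-1}MPMW^{-1}\succ0$. At the state $(W,M)$ we have $C=P$ and $Y=PMW^{-1}=(I+\omega R)W$. Therefore

$$\dot W=\omega RW,\qquad\dot M=\omega(RM-MR).$$

The dynamics commute with rotations of the output space. Hence $(e^{\omega tR}W,\ e^{\omega tR}Me^{-\omega tR})$ is a periodic solution with $\dot W\ne0$.

If $\Psi$ is attracting, then $|M(t)-\Psi(W(t))|$ is periodic and tends to zero, so it vanishes identically. No potential can decrease strictly along a periodic solution. $\square$
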